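\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathsf{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Boxn}{\operatorname{Box}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Quasi-Polynomial Query Learning of\\ Nondeterministic Automata and Context-Free Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deterministic finite automata can be learned efficiently with membership
queries. For nondeterministic automata and context-free grammars, the same task
is cryptographically hard under arbitrary distributions and, to our knowledge,
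only exponential-time algorithms were known even under the uniform distribution.
We show that both classes can be learned in quasi-polynomial time under every
product distribution on words of length $n$, and under every known hidden Markov
source. For a fixed alphabet and a product distribution, an automaton with $r$
states is learned to error $\epsilon$ in time
$(2r)^{O(\log n)}\poly(1/\epsilon)$, and a grammar of size $g$ in time
$\exp(O(\log^2 n\log(gn)+\log n\log(1/\epsilon)))$. More generally, we learn in
quasi-polynomial time any function whose restrictions have short
number-on-the-forehead protocols for a constant number of players, even protocols
that are only slightly better than guessing. The main tool is a procedure that
rebuilds such a function from a few random slices. It multiplies the errors in
the slices by a factor that does not depend on the target accuracy, and this
allows the slices to be learned recursively.
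\end{abstract}

\section{Introduction}

We study how to learn a formal language from membership queries when the device
that defines it is nondeterministic. The standard examples are nondeterministic
finite automata (NFAs), regular expressions and context-free grammars. Two lines
of work bear on this question.

The first is \emph{algebraic}, and its guarantees hold for all distributions.
Angluin \cite{angluin} learns deterministic automata, and Beimel et al.\
\cite{beimel} learn any function whose prefix--suffix matrices have low rank.
Recent query algorithms for language models also rest on low rank \cite{gls}.
However, this rank can be exponential in the size of an NFA, and the NFA learner
of Bollig et al.\ \cite{bollig} is analyzed in terms of the size of the equivalent
deterministic automaton. Algorithms for grammars need information about parse
trees \cite{sakakibara}, or apply to subclasses \cite{clark}. Angluin and
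Kharitonov \cite{ak} explained these limits: under standard cryptographic
assumptions, neither NFAs nor context-free grammars can be learned in polynomial
time with membership queries when the distribution is arbitrary.

The second line is \emph{distribution-specific}. Under the uniform distribution,
queries allow one to learn DNF formulas in polynomial time \cite{jackson} and
$\mathsf{AC}^0[p]$ circuits in quasi-polynomial time \cite{cikk}. A DNF formula is
a very special NFA, which makes a single guess before reading its input. It is
natural to ask whether general NFAs and grammars remain exponentially hard under
the uniform distribution. The best bounds we know of for either class are
exponential in the smaller of the word length and the description size.

In this paper, we show that both classes are learnable in quasi-polynomial time
under every product distribution, which need not be known (Theorems
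\ref{thm:main} and \ref{thm:fast}). The queries are non-adaptive. We do not obtain
polynomial time, and our hypothesis is a program rather than an automaton or a
grammar. Without queries, learning even deterministic automata under the uniform
distribution is believed to be intractable \cite{dv}.

To describe the approach, cut a word into $k$ blocks and call a \emph{slice} the
function obtained by fixing one block. A function of low multiparty communication
complexity can be weakly predicted from random slices, by the inequality behind
the lower bounds of Babai, Nisan and Szegedy \cite{bns}. The closest earlier work
is that of Karchmer \cite{karchmer}, who used such a predictor to learn several
circuit classes with queries in time $2^{n-s(n)}$, where the savings $s(n)$ is
about the length of one block. To do much better, one would like to learn the
slices recursively. The obstacle is the growth of errors. If an error $e$ in the
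slices becomes $\sqrt e$ in the rebuilt function, then a recursion of depth
$\log_2 n$ needs exponential accuracy at the bottom. Our main technical result
(Theorem \ref{thm:complete}) turns an error $e$ into $O(kBe)+\delta$. Here $B$
measures the complexity of the function, and $\delta$ can be made small at
polynomial cost.

The argument uses nothing about automata or grammars beyond a covering property.
It therefore also applies to intersections of context-free languages, to words
produced by hidden Markov sources, and to any class with suitable communication
protocols (Section \ref{sec:examples}).

\section{Preliminaries and notation}

Let $\Sigma$ be a finite alphabet and let $n\ge2$. We identify a language with the
function $f:\Sigma^n\to\{\pm1\}$ that equals $1$ on its words of length $n$.
Grammars are in Chomsky normal form, and $g$ is the number of nonterminals. Any
context-free grammar or pushdown automaton can be put in this form with a
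polynomial increase in size.

Let $\mu$ be a distribution on $\Sigma^n$ whose letters are independent, with
arbitrary marginals. The learner can draw samples from $\mu$ and query $f$, and it
is given an upper bound on the size of the target. It outputs a program $h$ that
makes no further queries. Write $\err(h,f)=\mu(h\ne f)$. We say that $f$ is
\emph{learned to error $\epsilon$ in time $\tau$} if $\ex\,\err(h,f)\le\epsilon$,
and both the learner and one evaluation of $h$ run in time $\tau$. To get error at
most $\epsilon$ with probability $1-\beta$, run the learner $O(\log(1/\beta))$
times with target $\epsilon/4$ and keep the best hypothesis on a fresh sample.
Throughout, $1/\epsilon$, $1/\delta$, $B$ and $W$ are positive integers.

We also work on a general finite product $X=X_1\times\dots\times X_k$ with a
product measure $\mu$, and write $\langle F,G\rangle=\ex_\mu[FG]$. For $x,p\in X$
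and $A\subseteq[k]$, the point $x[A\gets p]$ agrees with $p$ on the coordinates in
$A$ and with $x$ on the others.

For $0\le j\le k$, a \emph{$j$-cylinder product} is a function $c=c_1\cdots c_j$ in
which each $c_i:X\to[-1,1]$ does not depend on coordinate $i$. The only
$0$-cylinder product is the constant $1$. A \emph{cylinder intersection} is a
$k$-cylinder product whose factors take values in $\{0,1\}$, and we identify it
with its support. A \emph{dictionary} $\D$ is a finite list of functions
$X\to[-1,1]$. We define the set of finite sums
\[
\C_j(\D,W)=\Big\{\sum_a \alpha_a\,\phi_a\,c^{(a)}\;:\;\sum_a|\alpha_a|\le W,\
\phi_a\in\D,\ c^{(a)}\text{ a $j$-cylinder product}\Big\}.
\]

\begin{definition}\label{def:weight}
A function $f:X_1\times\dots\times X_k\to\{\pm1\}$ has \emph{weight at most $B$} if
some $C\in\C_k(\{1\},B)$ satisfies $f(x)C(x)\ge1$ for all $x$.

A function $f:\Sigma^n\to\{\pm1\}$ has \emph{$k$-party weight at most $B$} if the
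following holds. For all nonempty sets $S_1<\dots<S_k$ of positions, and every
fixing of the remaining letters, the resulting function on
$\Sigma^{S_1}\times\dots\times\Sigma^{S_k}$ has weight at most $B$. Here $S<S'$
means that every position of $S$ precedes every position of $S'$.
\end{definition}

If $f^{-1}(1)$ is a union of $K$ cylinder intersections $c^{(a)}$, then
$C=2\sum_a c^{(a)}-1$ shows that $f$ has weight at most $2K+1$. In general
$|C|\le B$, so that $fC$ takes values in $[1,B]$. We use a loss that vanishes
exactly on this interval. With $d(u)=\dist(u,[1,B])$, let
\[
\psi(u)=\begin{cases} d(u)^2/2 & \text{if } d(u)\le1,\\ d(u)-1/2&\text{otherwise,}\end{cases}
\qquad\qquad L_y(G)=\ex_\mu\,\psi\big(y(x)G(x)\big),
\]
for labels $y:X\to\{\pm1\}$ and $G:X\to\R$. The function $\psi$ is convex, both
$\psi$ and $\psi'$ are $1$-Lipschitz, and $\psi(u)\ge\psi(0)=1/2$ for $u\le0$.
Moreover $d(-u)=d(u+B+1)$, so $|\psi(u)-\psi(-u)|\le 2B$. Hence
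\begin{equation}\label{eq:switch}
|L_y(G)-L_{y'}(G)|\le 2B\,\err(y,y')\qquad\text{for every }G:X\to\R .
\end{equation}
It will be important that \eqref{eq:switch} holds however large $G$ is.

Our learners combine three results. The first (Theorem \ref{thm:cover}) bounds the
weight of automata and grammars. The second (Theorem \ref{thm:descent}) analyzes a
random descent that competes with all of $\C_j(\D,W)$. The third (Theorem
\ref{thm:complete}) chains $k$ such descents to rebuild a function from corrupted
slices. The proofs are in the appendices.

\section{Earlier tools and new results}

\subsection{A structural result}

\begin{thm}\label{thm:cover}
(a) If $f$ is accepted by an NFA with $r$ states then, for every interval
$I\subseteq[n]$, it has weight at most $2r^2+1$ as a function on
$\Sigma^I\times\Sigma^{I^c}$.

(b) If $f$ is generated by a grammar with $g$ nonterminals then it has $4$-party
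weight at most $3gn^2$.
\end{thm}

Part (a) is standard. Part (b) uses the classical splitting of a parse tree into
an inside and an outside, which underlies the interchange lemma \cite{orw} and
rectangle covers in knowledge compilation \cite{bcms}. Two parties would not be
enough. Indeed, the words $uv$ for which $u$ and the reversal of $v$ have equal
length and odd inner product form a context-free language, and its middle cut is
a Hadamard matrix.

\subsection{A descent bound for cylinder products}

The following procedure fits labels $y$ with products of the current gradient at
randomly substituted points. For now we regard its steps as definitions of
functions on all of $X$. We explain afterwards how they are evaluated.

\paragraph{Algorithm (Descent):}
\begin{itemize}
\item \textbf{Inputs}: $j\in[k]$, labels $y$, a dictionary $\D$ of length $N$, a
bound $W$, an accuracy $\delta$.
\item \textbf{Output}: a function $G_T$, a dictionary $\D'$ and a bound $W'$.
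\item[1.] Set $G_0=0$ and
\[
\lambda=\frac1{WN}\Big(\frac{\delta}{3W}\Big)^{2^j-1},\qquad
\eta=\frac{\lambda\delta}{12},\qquad T=\frac{24}{\lambda^2\delta^2}.
\]
\item[2.] For $t=1,\dots,T$, draw $\phi_t$ uniformly from $\D$ and $p^t$ from $\mu$,
independently. Let $v_t=y\,\psi'(yG_{t-1})$, let $\tilde v_t$ be $v_t$ rounded
toward zero to a multiple of $\eta$, and put $R_t=\phi_t\tilde v_t$. Set
\begin{equation}\label{eq:update}
U_t(x)=\phi_t(x)\prod_{\emptyset\ne A\subseteq[j]}R_t(x[A\gets p^t]),
\qquad G_t=(1-\eta\lambda)G_{t-1}-\eta U_t .
\end{equation}
\item[3.] Return $G_T$, $W'=1/\lambda$ and $\D'=(\phi'_1,\dots,\phi'_T)$, where
\begin{equation}\label{eq:dict}
\phi'_t(x)=\phi_t(x)\prod_{A\subseteq[j],\ j\in A}R_t(x[A\gets p^t]).
\end{equation}
\end{itemize}

\begin{thm}\label{thm:descent}
The output satisfies $G_T\in\C_{j-1}(\D',W')$. For all labels $y$ and every
$C\in\C_j(\D,W)$,
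\[
\ex\,L_y(G_T)\le L_y(C)+\delta .
\]
\end{thm}

\textbf{Remarks:} 1. The product in \eqref{eq:update} comes from the box
inequality \cite{bns,ct,raz}, and Karchmer \cite{karchmer} used such a product as a
weak predictor. Building an approximation by many small correlated steps is the
method of weak regularity and boosting \cite{fk,ttv}.

2. For $j=k=2$ and $\D=\{1\}$, each step adds the product of one sampled row and
one sampled column of the gradient. The factor $1-\eta\lambda$ is a ridge penalty,
applied as in \cite{ksw}. As in the regularized Nystr\"om analysis of El Alaoui and
Mahoney \cite{em}, it lets a norm bound take the place of the rank in the number of
sampled columns.

\subsection{Main approximation result: an error bound on completion from corrupted slices}

Suppose that we have $k$ different approximations $y_1,\dots,y_k$ of $f$, and that
$y_j$ can be evaluated only on slices in which coordinate $j$ was fixed in advance.
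We run Descent for $j=k,k-1,\dots,1$, with labels $y_j$ and accuracy $\delta/(2k)$.
The first run has $\D=\{1\}$ and $W=B$. Each later run starts again from $G_0=0$,
with the dictionary and bound returned by the run before it. Let $G^{(j)}$ be the
function returned by run $j$, and let $h=\operatorname{sign}G^{(1)}$. We call this
procedure \emph{Complete}.

Call the points drawn from $\mu$ in all the runs the \emph{pool}, and number them
$p^1,\dots,p^m$. For $x\in X$, consider the grid
\[
\Gamma(x)=\prod_{i=1}^k\{x_i,p^1_i,\dots,p^m_i\},
\]
regarded as an array indexed by $\{0,\dots,m\}^k$. Let $\Gamma_j(x)$ be the part of
this array in which coordinate $j$ is taken from the pool.

\begin{thm}\label{thm:complete}
Let $f:X\to\{\pm1\}$ have weight at most $B$, and let $y_1,\dots,y_k:X\to\{\pm1\}$
be arbitrary fixed functions. Then Complete satisfies
\begin{equation}\label{eq:complete}
\ex\,\err(h,f)\le 8B\sum_{j=1}^k\err(y_j,f)+\delta .
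\end{equation}
One can take $m=(2B/\delta)^{2^{O(k^2)}}$. Once the random choices are fixed,
$h(x)$ is a function of the values of $y_j$ on $\Gamma_j(x)$, $j\in[k]$, and it is
computed from them in time $m^{O(k)}$.
\end{thm}

A single descent may be very sensitive to changes in the values it reads. We never
need to control this sensitivity, because each run uses one consistent set of
labels, and Theorem \ref{thm:descent} holds for any labels. The output of a run
enters the analysis of the next one only as the comparator $C$. Its coefficients
grow as $\delta$ decreases, but by \eqref{eq:switch} the price of changing labels
does not.

\subsection{Main algorithmic result: a quasi-polynomial learner}

For $S\subseteq[n]$, an \emph{$S$-predictor} is a function
$h_S:\Sigma^n\to\{\pm1\}$, together with a list $H_S$ of elements of $\Sigma^S$,
such that $h_S(x)$ is computed from $x_S$ and the values $f(u,x_{S^c})$,
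$u\in H_S$. The queries of an $[n]$-predictor do not depend on $x$. They can be made
once and stored, which gives an ordinary hypothesis.

\paragraph{Algorithm (Learn):}
\begin{itemize}
\item \textbf{Inputs}: a set $S\subseteq[n]$ and an accuracy $\epsilon$.
\item \textbf{Output}: an $S$-predictor.
\item[1.] If $|S|<k$, return $h_S=f$ with $H_S=\Sigma^S$.
\item[2.] Otherwise, split $S$ into $S_1<\dots<S_k$, with sizes differing by at
most one.
\item[3.] For each $j$, let $y_j$ be the output of Learn on $S\setminus S_j$ with
accuracy $\epsilon/(16kB)$.
\item[4.] For each value of $x_{S^c}$, define $h_S$ by Complete on
$\Sigma^{S_1}\times\dots\times\Sigma^{S_k}$, with labels $y_1,\dots,y_k$ and
$\delta=\epsilon/2$. The same random choices serve for all values of $x_{S^c}$.
\end{itemize}

\begin{thm}\label{thm:main}
Let $k\ge2$. Under every product distribution, functions of $k$-party weight at
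most $B$ are learned to error $\epsilon$, with non-adaptive queries, in time
\[
|\Sigma|^k\exp\Big(2^{O(k^2)}\big(\log^2 n\,\log(2B)+\log n\,\log(1/\epsilon)\big)\Big).
\]
In particular, context-free grammars with $g$ nonterminals are learned in time
\[
|\Sigma|^4\exp\Big(O\big(\log^2 n\,\log(gn)+\log n\,\log(1/\epsilon)\big)\Big).
\]
\end{thm}

\textbf{Remarks:} 1. The grammar may be arbitrarily ambiguous, and the learner
receives no information about parse trees.

2. The proof uses the weight bound only for the splits that the recursion meets.
Under this weaker hypothesis, a quasi-polynomial cost cannot be avoided. Take
$k=2$, uniform binary words of length $n=4^d$, and $B=2^b$ with $b\le\sqrt n$. Mark
$b$ positions in the first half, $b$ in the next quarter, and so on, $d$ times. The
left half of every dyadic interval contains at most $b$ marks, so every function of
the marked letters has weight at most $B$ at every split. Learning a random such
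function to error $1/4$ takes $\Omega(2^{bd})=n^{\Omega(\log B)}$ queries.

\subsection{A faster learner for automata}

An automaton also has small weight between an interval and its whole context. We
can then apply Complete a second time at each level, to shorten the list $H_S$. The
costs of the levels now add instead of multiplying.

\begin{thm}\label{thm:fast}
Suppose that $f$ has weight at most $B$ on $\Sigma^I\times\Sigma^{I^c}$ for every
interval $I$. Under every product distribution, $f$ is learned to error $\epsilon$,
with non-adaptive queries, in time $(2B)^{O(\log n)}\poly(|\Sigma|/\epsilon)$. In
particular, NFAs with $r$ states are learned in time
\[
(2r)^{O(\log n)}\poly(|\Sigma|/\epsilon).
\]
\end{thm}

The same bound holds for regular expressions of length $r$, since they have NFAs
with $O(r)$ states.

\section{Examples}\label{sec:examples}

Many languages have negligible mass under every product distribution, so it is
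useful to allow dependent letters. A \emph{hidden Markov source} with $q$ states
starts in a fixed state. At step $i$, in state $a$, it draws a letter and its next
state from a distribution $P_i(\cdot\mid a)$. Examples are Markov models of fixed
order, and the uniform distribution on the words of length $n$ accepted by a given
deterministic automaton.

\begin{cor}\label{cor:source}
Under any explicitly given hidden Markov source with $q$ states, the bounds for
grammars and NFAs in Theorems \ref{thm:main} and \ref{thm:fast} hold with $gq^2$ in
place of $g$ and $rq$ in place of $r$, up to a factor polynomial in the description
of the source. The hypothesis is randomized.
\end{cor}

Theorem \ref{thm:main} also reaches beyond context-free languages. Cylinder
intersections are closed under products. By the proof of Theorem \ref{thm:cover},
an intersection of $\ell$ context-free languages therefore has $4$-party weight at
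most $3(gn^2)^\ell$. It is learned in quasi-polynomial time whenever $\ell$ is
polylogarithmic.

Finally, suppose that each restriction in Definition \ref{def:weight} has a
public-coin number-on-the-forehead protocol that writes $b$ bits, including its
answer, and is correct on every input with probability at least $1/2+\gamma$. For
fixed coins, the inputs that produce a given transcript form a cylinder
intersection. Taking $C$ to be the expected $\pm1$ answer divided by $2\gamma$, we
see that the $k$-party weight is at most $\lceil 2^b/(2\gamma)\rceil$. For constant
$k$, learning thus takes quasi-polynomial time as soon as $b+\log(1/\gamma)$ is
polylogarithmic.

\section{Conclusion}

Nondeterministic automata and context-free grammars can be learned with membership
queries in quasi-polynomial time under product distributions and known hidden
Markov sources. The proof rebuilds a function from recursively learned slices, with
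an error that is linear in the errors of those slices. The main remaining question
is whether polynomial time is possible. Approximate counting for these models was
also first done in quasi-polynomial time \cite{gore}, and for NFAs it was later done
in polynomial time \cite{arenas}. Those algorithms are given the automaton or
grammar, however, and we do not know how to avoid the factor $B$ per level without
it. We also do not know whether the hypothesis can be an automaton or a grammar of
quasi-polynomial size.

\appendix

\section{Proof of Theorem \ref{thm:cover}}

\paragraph{Automata.} For states $a,b$, let $\mathrm{In}_{a,b}(x_I)$ indicate that
$x_I$ labels a path from $a$ to $b$. Let $\mathrm{Out}_{a,b}(x_{I^c})$ indicate that
the letters before $I$ label a path from an initial state to $a$, and that the
letters after $I$ label a path from $b$ to an accepting state. A word is accepted
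exactly when $\mathrm{In}_{a,b}\mathrm{Out}_{a,b}=1$ for some pair $(a,b)$. So
$f^{-1}(1)$ is a union of $r^2$ cylinder intersections.

\paragraph{Grammars.} Fix $S_1<\dots<S_4$ and the letters outside these blocks. For
a nonterminal $V$ and an interval $I$, let $\mathrm{In}_{V,I}(x_I)$ indicate that
$V$ derives $x_I$. Let $\mathrm{Out}_{V,I}(x_{I^c})$ indicate that the start symbol
derives the string obtained from $x$ by replacing $x_I$ with $V$. If both equal $1$
then $f(x)=1$.

Call $I$ \emph{separating} if it contains a block $S_i$ and is disjoint from a
block $S_j$. In that case $\mathrm{Out}_{V,I}$ does not depend on block $i$ and
$\mathrm{In}_{V,I}$ does not depend on block $j$, so their product is a cylinder
intersection.

We claim that every parse tree has a node whose span is separating. Among the nodes
whose span contains a whole block, take one with the shortest span $I$. Such a node
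exists because the root qualifies. Say $S_i\subseteq I$. If $I$ is a single
position, it is separating. Otherwise the node has a left and a right child, with
spans $J_1$ and $J_2$. Neither span contains a whole block, so $S_i$ meets both.

The interval $J_1$ lies to the left of a position of $S_i$, so it meets no $S_l$
with $l>i$. It also meets no $S_l$ with $l\le i-2$, since it would then contain
$S_{i-1}$. Symmetrically, $J_2$ can meet only $S_i$ and $S_{i+1}$. Thus $I$ meets at
most three of the four blocks, which proves the claim.

It follows that the accepted set is the union of the products
$\mathrm{In}_{V,I}\mathrm{Out}_{V,I}$ with $I$ separating. There are at most $gn^2$
of them, and $2gn^2+1\le3gn^2$. \qed

\section{Proof of Theorem \ref{thm:descent}}

For $F:X\to\R$ and independent $x,p\sim\mu$, let
\[
\Boxn_j(F)=\ex_{x,p}\prod_{A\subseteq[j]}F(x[A\gets p]).
\]
We use two lemmas. The first is the known box inequality \cite{bns,ct,raz}, whose
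short proof we include.

\begin{lemma}\label{lem:box}
For $j\ge1$ and every $j$-cylinder product $c$, we have
$|\langle F,c\rangle|^{2^j}\le\Boxn_j(F)$. In particular, $\Boxn_j(F)\ge0$.
\end{lemma}

\begin{lemma}\label{lem:step}
Let $C\in\C_j(\D,W)$ and $\Delta_t=L_y(G_t)-L_y(C)$. Let $\ex_t$ denote expectation
given the first $t-1$ steps. Then
\[
\ex_t\,\Delta_t\le(1-\eta\lambda)\Delta_{t-1}+\tfrac23\,\eta\lambda\delta .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:box}]
Write $c=c_1\cdots c_j$ and $F_i=Fc_{i+1}\cdots c_j$. Put $b_i=\Boxn_i(F_i)$, so that
$b_0=\langle F,c\rangle$ and $b_j=\Boxn_j(F)$. Since $F_{i-1}=c_iF_i$,
\[
b_{i-1}=\ex\Big[\prod_{A\subseteq[i-1]}c_i(x[A\gets p])
\prod_{A\subseteq[i-1]}F_i(x[A\gets p])\Big].
\]
The first product does not depend on $x_i$ and has absolute value at most $1$. By
the Cauchy--Schwarz inequality,
\[
b_{i-1}^2\le\ex\Big[\Big(\ex_{x_i}\prod_{A\subseteq[i-1]}F_i(x[A\gets p])\Big)^2\Big]=b_i ,
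\]
where the square is expanded using $p_i$ as an independent copy of $x_i$. Applying
this for $i=1,\dots,j$ gives the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
We have $|U_t|\le1$, so $|G_t|\le1/\lambda$ by induction, and
$|G_t-G_{t-1}|\le2\eta$. As $\psi'$ is $1$-Lipschitz,
\begin{equation}\label{eq:smooth}
\Delta_t\le\Delta_{t-1}-\eta\lambda\langle v_t,G_{t-1}\rangle
-\eta\langle v_t,U_t\rangle+2\eta^2 .
\end{equation}
The functions $v_t$ and $\tilde v_t$ are determined by the first $t-1$ steps, and
they differ by at most $\eta$. Let $\rho$ be the supremum of
$|\langle\tilde v_t,\phi c\rangle|$ over $\phi\in\D$ and $j$-cylinder products $c$.
By convexity of $L_y$,
\[
\langle v_t,G_{t-1}\rangle\ge\Delta_{t-1}+\langle v_t,C\rangle
\ge\Delta_{t-1}-W(\rho+\eta).
\]
By \eqref{eq:update} and Lemma \ref{lem:box},
\[
\ex_t\langle v_t,U_t\rangle\ge\ex_t\langle\tilde v_t,U_t\rangle-\eta
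=\frac1N\sum_{\phi\in\D}\Boxn_j(\phi\tilde v_t)-\eta\ge\frac{\rho^{2^j}}N-\eta .
\]
Substituting both bounds into \eqref{eq:smooth} and using $\lambda W\le1$, we get
\[
\ex_t\,\Delta_t\le(1-\eta\lambda)\Delta_{t-1}
+\eta\Big(\lambda W\rho-\frac{\rho^{2^j}}N\Big)+4\eta^2 .
\]
If $\rho\ge\delta/(3W)$, the term in large parentheses is at most $0$, by the choice
of $\lambda$. Otherwise it is at most $\lambda\delta/3$. Finally,
$4\eta^2=\eta\lambda\delta/3$.
\end{proof}

\paragraph{The loss bound.} We have $\Delta_0\le\psi(0)=1/2$ and
$\eta\lambda T=2/\delta$. Iterating Lemma \ref{lem:step},
\[
\ex\,\Delta_T\le\tfrac12e^{-2/\delta}+\tfrac23\delta\le\tfrac14\delta+\tfrac23\delta\le\delta .
\]

\paragraph{The representation.} Unrolling \eqref{eq:update} gives
\begin{equation}\label{eq:unroll}
G_T(x)=-\sum_{t=1}^T\eta(1-\eta\lambda)^{T-t}\,\phi'_t(x)
\prod_{\emptyset\ne A\subseteq[j-1]}R_t(x[A\gets p^t]).
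\end{equation}
The factor indexed by $A$ takes values in $[-1,1]$ and does not depend on
coordinate $\min A$. Grouping the factors by $\min A$ shows that each product is a
$(j-1)$-cylinder product. The absolute values of the coefficients sum to at most
$1/\lambda=W'$. \qed

\section{Proof of Theorem \ref{thm:complete}}

\paragraph{Error bound.} Let $G^{(k+1)}\in\C_k(\{1\},B)$ witness the weight of $f$,
so that $L_f(G^{(k+1)})=0$. Write $e_j=\err(y_j,f)$. By Theorem \ref{thm:descent},
$G^{(j+1)}$ belongs to $\C_j(\D,W)$ for the dictionary and bound given to run $j$.
Condition on the earlier runs, and apply in turn \eqref{eq:switch}, Theorem
\ref{thm:descent} with $C=G^{(j+1)}$, and \eqref{eq:switch} again:
\begin{align*}
\ex\,L_f(G^{(j)})&\le\ex\,L_{y_j}(G^{(j)})+2Be_j\\
&\le L_{y_j}(G^{(j+1)})+\frac{\delta}{2k}+2Be_j\\
&\le L_f(G^{(j+1)})+\frac{\delta}{2k}+4Be_j .
\end{align*}
Hence $\ex\,L_f(G^{(1)})\le4B\sum_je_j+\delta/2$. Since $\psi\ge1/2$ on
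$(-\infty,0]$, we have $\err(h,f)\le2L_f(G^{(1)})$, and \eqref{eq:complete} follows.

\paragraph{Size of the pool.} Let $\delta'=\delta/(2k)$, and suppose that a run
starts with $W,N,5/\delta'\le M$. Then $3W/\delta'\le M^2$, so
\[
W'=1/\lambda\le M^{2^{j+1}},\qquad T\le M^{2^{j+2}+2}\le M^{2^{k+3}} .
\]
The first run has $M=10kB/\delta$. Therefore
$m=k(10kB/\delta)^{2^{k(k+3)}}$ pool points suffice. Unused points do no harm.

\paragraph{Evaluation.} Fix $x$. We show that, after each run, the current
dictionary can be tabulated on all of $\Gamma(x)$. This is clear for the initial
dictionary $\{1\}$. Suppose it holds before run $j$.

The array $\Gamma_j(x)$ is closed under every substitution $z\mapsto z[A\gets p^t]$.
So \eqref{eq:update} tabulates $R_t$ and $G_t$ on $\Gamma_j(x)$, for
$t=1,\dots,T$ in order, and it reads $y_j$ only there. Now let $z$ be any point of
$\Gamma(x)$. Each set $A$ in \eqref{eq:dict} contains $j$, so
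$z[A\gets p^t]\in\Gamma_j(x)$. Thus $\phi'_t(z)$ is a product of tabulated values,
as required.

For $j=1$ the products in \eqref{eq:unroll} are empty. Hence $G^{(1)}(x)$ is a
fixed linear combination of the values of the last dictionary at $x$.

This takes $m^{O(k)}$ operations, which can be done exactly on rational numbers.
Indeed, a new dictionary value is a product of at most $2^k$ old ones and at most
$2^k$ multiples of $\eta$. So all dictionary values have a common denominator of
$2^{O(k^2)}\log m$ bits. Each step of \eqref{eq:update} adds $O(\log m)$ further
bits to the denominator of $G_t$. All numbers therefore have $\poly(m)$ bits. \qed

\section{Proof of Theorem \ref{thm:main}}

\paragraph{The output is a predictor.} This is clear in step 1. In step 4, Theorem
\ref{thm:complete} computes $h_S(x)$ by evaluating each $y_j$ at words that agree
with $x$ outside $S$, and with a pool point $p^t$ on $S_j$. Their other letters are
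determined by $x_S$ and the pool. By induction, $y_j$ is an
$(S\setminus S_j)$-predictor, so these evaluations need only the values
$f(u,p^t_j,x_{S^c})$ with $u\in H_{S\setminus S_j}$. We may therefore take
\[
H_S=\big\{(u,p^t_j)\;:\;j\in[k],\ t\in[m],\ u\in H_{S\setminus S_j}\big\}.
\]
This list does not depend on $f$, so the queries are non-adaptive. Pool points are
obtained by restricting samples from $\mu$ to $S$.

\paragraph{Error bound.} We show by induction that a call with accuracy $\epsilon$
has expected error at most $\epsilon$. Step 1 is exact. For step 4, condition on
$y_1,\dots,y_k$ and on $x_{S^c}$, which are independent of the random choices of
Complete. Since $\mu$ is a product measure, the blocks of $x_S$ remain independent,
with the same distribution as the blocks of a pool point. The restriction of $f$
has weight at most $B$. Applying \eqref{eq:complete} and then averaging,
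\[
\ex\,\err(h_S,f)\le8Bk\cdot\frac{\epsilon}{16kB}+\frac\epsilon2=\epsilon .
\]

\paragraph{Running time.} If $|S|\ge k$, each block has size at least $|S|/(2k)$. So
the recursion started at $[n]$ has depth at most $d=\lceil2k\ln n\rceil$. Every
accuracy in it is at least $\epsilon(16kB)^{-d}$, and every pool has size at most
$m$, where
\[
\log m=2^{O(k^2)}\big(d\log(16kB)+\log(1/\epsilon)\big).
\]
The lists at the bottom have length at most $|\Sigma|^{k-1}$. Each level multiplies
the length of the list by at most $km$, and the evaluation time by at most
$m^{O(k)}$. The total time is $|\Sigma|^km^{O(kd)}$, which is the stated bound. For
grammars, take $k=4$ and $B=3gn^2$, by Theorem \ref{thm:cover}. \qed

\section{Proof of Theorem \ref{thm:fast}}

Halve $[n]$ repeatedly to obtain a binary tree of intervals, of height
$d=\lceil\log_2n\rceil$. We use Complete only with $k=2$ and
$\delta=\epsilon(128B^2)^{-d}$. Let $m=\poly(2B/\delta)$ be its pool size, and let
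$m'=\max(m,|\Sigma|)$. For $k=2$, Theorem \ref{thm:complete} says that $h(x_1,x_2)$
is computed in time $\poly(m)$ from the values
\begin{equation}\label{eq:cross}
y_2(x_1,p^t_2),\quad y_2(p^s_1,p^t_2),\quad y_1(p^s_1,x_2),\quad y_1(p^s_1,p^t_2),
\qquad s,t\in[m].
\end{equation}

Working up the tree, we build for each interval $I$ an $I$-predictor $h_I$ with
$|H_I|\le m'$, and a \emph{signature} map $\sigma_I$ from $\Sigma^I$ to strings of
at most $m'$ bits. Using stored tables, they will have two properties.
\begin{itemize}
\item[(i)] $h_I(x)$ is computed in time $\poly(m')$ from $\sigma_I(x_I)$ and the
values $f(u,x_{I^c})$, $u\in H_I$.
\item[(ii)] If $I$ has children $I_1,I_2$, then $\sigma_I(x_I)$ is computed in time
$\poly(m')$ from $\sigma_{I_1}(x_{I_1})$ and $\sigma_{I_2}(x_{I_2})$, without
queries.
\end{itemize}
At a leaf, the signature is the letter itself, $H_I=\Sigma$ and $h_I=f$. At an
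internal node we proceed in two steps.

\paragraph{Merging.} For each context $z\in\Sigma^{I^c}$, the function $f(\cdot,z)$
has weight at most $B$ on $\Sigma^{I_1}\times\Sigma^{I_2}$. This follows by
restricting the witness for the interval $I_1$. Apply Complete to it with
$y_2=h_{I_1}$ and $y_1=h_{I_2}$, using the same random choices for all $z$. Call the
resulting function $\bar h:\Sigma^n\to\{\pm1\}$.

We store the signatures $\sigma_{I_1}(p^t_1)$ and $\sigma_{I_2}(p^t_2)$ of the pool.
By \eqref{eq:cross} and (i), $\bar h(x_I,z)$ is then computed in time $\poly(m')$
from $\sigma_{I_1}(x_{I_1})$, $\sigma_{I_2}(x_{I_2})$ and the values $f(u,z)$ for $u$
in
\[
\bar H=\big(H_{I_1}\times\{p^t_2\}_{t\le m}\big)\cup\big(\{p^t_1\}_{t\le m}\times H_{I_2}\big).
\]

\paragraph{Shortening.} Apply Complete to $f$ on $\Sigma^I\times\Sigma^{I^c}$, with
$y_2=\bar h$, $y_1=f$ and a new pool $(u^t,z^t)_{t\le m}$. Let $h_I$ be the result,
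and set
\[
H_I=(u^1,\dots,u^m),\qquad \sigma_I(u)=\big(\bar h(u,z^t)\big)_{t\le m}.
\]
Query and store $f(u,z^t)$ for all $u\in\bar H\cup H_I$ and $t\le m$. This gives
(ii). Store also $\sigma_I(u^s)$ for $s\le m$. The four families in \eqref{eq:cross}
are now, in order, $\sigma_I(x_I)$, stored signatures, the values $f(u^s,x_{I^c})$,
and stored values of $f$. This gives (i). No query depends on the answer to another.

\paragraph{Error bound.} Let $e_I=\ex\,\err(h_I,f)$. Applying \eqref{eq:complete} to
both steps, with the same conditioning as in the proof of Theorem \ref{thm:main},
\[
e_I\le8B\big(8B(e_{I_1}+e_{I_2})+\delta\big)+\delta
\le128B^2\max(e_{I_1},e_{I_2})+9B\delta .
\]
The leaves have error zero. Hence
$e_{[n]}\le9B\delta\sum_{i<d}(128B^2)^i\le(128B^2)^d\delta=\epsilon$.

\paragraph{Running time.} By (ii), any signature is computed in one pass up the
tree, in time $n\poly(m')$. Each of the $n-1$ internal nodes stores $O(m)$
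signatures and makes $O(m^2m')$ queries. Learning and evaluation therefore take time
$\poly(nm')=(2B)^{O(\log n)}\poly(|\Sigma|/\epsilon)$. For NFAs, take $B=2r^2+1$, by
Theorem \ref{thm:cover}. \qed

\section{Proof of Corollary \ref{cor:source}}

Let $Q=2nq|\Sigma|/\epsilon$. Round each $P_i(\cdot\mid a)$ to a distribution whose
probabilities are multiples of $1/Q$, moving mass at most $q|\Sigma|/Q$. This changes
the distribution of words by at most $\epsilon/2$ in total variation. A word of the
rounded source can be written as $\pi(\omega)$ with $\omega$ uniform in $[Q]^n$,
where $\omega_i$ and the current state determine the $i$-th letter and the next
state.

Consider $f\circ\pi$, a function on words over the alphabet $[Q]$. One query to it
costs one query to $f$. Refine each product $\mathrm{In}\cdot\mathrm{Out}$ in the
proof of Theorem \ref{thm:cover} by the states $a,b$ in which the source enters and
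leaves $I$. The new inside factor checks that $\omega_I$ takes the source from $a$
to $b$, and that the letters emitted satisfy $\mathrm{In}$. The new outside factor
checks that the part of $\omega$ before $I$ takes the source to $a$. It also checks
that the letters emitted there, together with those emitted from state $b$ after
$I$, satisfy $\mathrm{Out}$. These factors depend only on $\omega_I$ and on
$\omega_{I^c}$, respectively. So the covers of Theorem \ref{thm:cover} hold for
$f\circ\pi$, with $q^2$ times as many cylinder intersections.

Learn $f\circ\pi$ to error $\epsilon/2$ under the uniform distribution, and call the
hypothesis $h$. Factors polynomial in $Q$ are absorbed in the stated bounds. Given a
word $x$, draw $\omega$ uniformly from $\pi^{-1}(x)$, by dynamic programming over the
states of the source, and predict $h(\omega)$. If $\pi^{-1}(x)$ is empty, predict
arbitrarily. When $x$ comes from the rounded source, $\omega$ is uniform and
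$f(\pi(\omega))=f(x)$, so the expected error is at most $\epsilon/2$. Under the
original source it is at most $\epsilon$. \qed

\end{document}
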